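# Convergence Rates for Least Squares Estimation of Initial State Distributions and Shared Parameters from Aggregate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a population whose members obey one analytic differential equation in $\mathbb R^s$, $s\ge2$, start from random states, and relax to an equilibrium. The data are $n$ noisy values of one scalar population mean on a fixed interval. We impose Diophantine and nondegeneracy conditions which hold for almost every quadratic system with stable linear part and linear output. Under these conditions the mean identifies the joint law of the initial state, and least squares estimates it with Prohorov error $O((\log n)^{-\beta}\log\log n)$, where
$$\beta=\frac{\pi-2\phi}{(2s-1)\pi-2s\phi}$$
and $\phi$ is the largest argument of a relaxation rate. A shared parameter, confined to a small ball and determined by the relaxation rates, is estimated jointly with error $\exp\{-c(\log n)^{s\beta}\}$ if every mode has nonzero mean amplitude. When the initial states range over a small neighborhood of the equilibrium and the errors are Gaussian, both exponents are minimax optimal for almost every observation function, in the sense of a product measure on its Taylor coefficients. In those models no estimator of the shared parameter converges uniformly at any power of $n$.

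**Mathematics Subject Classification:** 62G05, 62G20, 34A55, 93B07, 30D15.

**Key words:** aggregate data; Prohorov metric; identifiability; minimax rates; Poincaré linearization.

## 1 Motivation

Many experiments record only an average over a population. The individuals share a mechanism but begin in different states, and none of them is followed separately. One then wants to recover both the distribution of the states and the constants of the mechanism.

Let an individual evolve according to
$$\frac{dy}{dt}=g(y;\psi),\qquad y(0)=\theta\in\Theta\subset\mathbb R^s,\qquad s\ge2, \tag{1.1}$$
where $\psi\in\Psi$ is common to the population and $\theta$ has law $P\in\mathcal P(\Theta)$. For a scalar observation function $H$, the mean output and the data are
$$v(t;P,\psi)=\int_\Theta H(y(t;\theta,\psi))\,dP(\theta),\qquad V_j=v(t_j;P_0,\psi_0)+\mathcal E_j, \tag{1.2}$$
with $t_j=jT/n$, $1\le j\le n$. The least squares estimator is any measurable choice of
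$$(P_n,\psi_n)\in\arg\min_{\mathcal P(\Theta)\times\Psi}\ \sum_{j=1}^n\big(V_j-v(t_j;P,\psi)\big)^2. \tag{1.3}$$

Banks and Thompson [3] proved consistency of $P_n$ in the Prohorov metric for a broad class of aggregate data models. They assume that $P_0$ is identifiable, regard the estimation of $\psi$ as a classical regression problem, and leave the accuracy of the estimate open. Three questions therefore remain. Can one curve determine a distribution in several dimensions? How accurate is the estimate? Does $\psi$ keep its classical rate when $P$ is unknown?

We answer these questions for analytic systems relaxing to an equilibrium. Let $-\lambda_1,\dots,-\lambda_s$ be the eigenvalues there, and put
$$\phi=\max_i|\arg\lambda_i|,\qquad \kappa=\frac{\pi}{2(\pi-\phi)},\qquad \beta=\frac{1-\kappa}{s-\kappa}. \tag{1.4}$$
Then $s\beta<1$, and $\beta=1/(2s-1)$ when the spectrum is real. Under the assumptions of Section 2, Theorem 4.3 gives
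$$\mathbb E\,\rho(P_n,P_0)\le C\frac{\log\log n}{(\log n)^{\beta}},\qquad \mathbb E|\psi_n-\psi_0|\le\exp\{-c(\log n)^{s\beta}\}.$$
These assumptions are generic conditions on the spectrum and the normal form. For unknown $\psi$ they also require that $\Psi$ be small, that the spectrum determine $\psi$, and that $P_0$ excite every mode.

Corollary 5.5 shows that no estimator improves either exponent in the minimax sense. It applies to every vector field with such a spectrum, with $\Theta$ a small neighborhood of the equilibrium, Gaussian errors, and almost every $H$. For two real modes, for example, the minimax errors are $(\log n)^{-1/3+o(1)}$ and $\exp\{-(\log n)^{2/3+o(1)}\}$.

The following heuristic explains the exponent. The mean is a sum of exponentials with rates $\alpha\cdot\lambda$, $\alpha\in\mathbb N_0^s$, whose amplitudes are multiples of moments of $P$. About $b^s$ of these rates have modulus at most $b$. Data of accuracy $e^{-N}$ can separate about $N^{1-\kappa}b^\kappa$ of them. The two counts agree at $b=N^\beta$.

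Within the Prohorov metric framework, [2] studies asymptotic normality for finite dimensional approximations, and [1] extends consistency to parabolic systems, again assuming identifiability. In ensemble observability, [18] recovers the initial law of a linear system from the whole output distribution, using moments among other tools, while [8] uses controls. Slow rates for structural parameters are known in convolution mixtures [6, 11]. Exponential fitting with separated Sturm–Liouville rates is analyzed in [12]. In the present problem the gaps between rates may tend to zero, and the amplitudes must come from a positive measure. We know of no earlier matching rates for it.

Several tools are borrowed. Expansion (2.2) below is the Koopman expansion at a stable equilibrium [15]. Isolating exponentials by entire functions follows the method of [9]. Lemma 3.2 is in the spirit of weighted sampling theorems [4]. Combining nets with small ball estimates is standard for tall random matrices [14], and moment matching is standard for bounds on distances between measures [13].

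## 2 The Prohorov Metric and the Normal Form

The Prohorov distance $\rho(P,Q)$ is the infimum of those $\epsilon>0$ for which $P(A)\le Q(A^\epsilon)+\epsilon$ for all closed $A$. Integration over level sets shows that a $1$-Lipschitz function $\varphi$ with values in $[0,1]$ satisfies
$$\Big|\int\varphi\,d(P-Q)\Big|\le2\rho(P,Q). \tag{2.1}$$

We write $\|w\|$ for the supremum norm on $[0,T]$, and $\|f\|$ for the total variation of a real signed measure. Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. The set $\Psi$ is either $\{\psi_0\}$ or a closed ball about $\psi_0$ whose radius is small enough in terms of $g$, $H$ and $\Theta$.

Call $a\in\mathbb R^l$ *Diophantine* if for each $\epsilon>0$ there is $c_\epsilon>0$ such that $|j\cdot a|\ge c_\epsilon|j|^{1-l-\epsilon}$ for all nonzero $j\in\mathbb Z^l$. Almost every vector is Diophantine, by the Borel–Cantelli lemma.

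**(A1)** The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$.

**(A2)** The functions $g$ and $H$ are real analytic, $g(0;\psi)=0$ and $H(0)=0$. The eigenvalues $-\lambda_i$ of $D_yg(0;\psi_0)$ have negative real parts. The set $\Theta$ is compact. At $\psi_0$, trajectories from $\Theta$ remain in the open domain of $g$ and $H$ and tend to $0$.

**(A3)** Suppose there are $p\ge0$ nonreal conjugate pairs among the $\lambda_i$. The vector of the $s-p$ real parts, counting each pair once, is Diophantine. If $p\ge1$, the vector of the $p$ positive imaginary parts is also Diophantine, and only one pair, $\lambda_1$ and $\lambda_2=\overline{\lambda_1}$, has argument $\pm\phi$.

Almost every stable matrix satisfies (A3). The condition makes the $\lambda_i$ linearly independent over $\mathbb Z$, hence simple and nonresonant. Define $\bar i$ by $\lambda_{\bar i}=\overline{\lambda_i}$, and let $\bar\alpha$ be the corresponding permutation of a multi-index $\alpha$. Put
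$$\mathbb X=\{\xi\in\mathbb C^s:\xi_{\bar i}=\overline{\xi_i}\}\cong\mathbb R^s.$$

**Theorem 2.1 (Poincaré).** *Under (A2) and (A3) there is a map $\xi(y;\psi)$, holomorphic near $(0,\psi_0)$, such that $\xi(0;\psi)=0$, $D_y\xi$ is invertible, and*
$$\xi_i(y(t;\theta,\psi);\psi)=e^{-\lambda_i(\psi)t}\xi_i(\theta;\psi).$$
*For real arguments it takes values in $\mathbb X$.*

*Proof.* See [10, Sec. 5]. For the dependence on $\psi$, let $\Pi_i$ be a Taylor polynomial of the formal eigenfunction, of sufficiently high fixed order. Then $e^{\lambda_i(\psi)t}\Pi_i(y(t;\theta,\psi);\psi)$ is holomorphic in $(\theta,\psi)$ and has a uniformly exponentially small time derivative. It therefore converges uniformly to $\xi_i$. □

The displayed identity extends $\xi(\cdot;\psi)$ along trajectories to an analytic embedding of a neighborhood of $\Theta$ into $\mathbb X$. In particular it is bi-Lipschitz on $\Theta$. Let $\Phi_\psi$ be its inverse, and write
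$$h(\xi;\psi)=H(\Phi_\psi(\xi))=\sum_{\alpha\ne0}h_\alpha(\psi)\xi^\alpha,\qquad \mu_\alpha(\psi)=\alpha\cdot\lambda(\psi).$$
We call the $\mu_\alpha$, $\alpha\neq0$, the *exponents*. An omitted parameter means $\psi_0$, and $\beta(\psi)$ denotes (1.4) at $\psi$.

We have $|h_\alpha(\psi)|\le C^{|\alpha|}$ and $\operatorname{Re}\mu_\alpha(\psi)\ge c|\alpha|$. Hence, for a large fixed $t_1$ and all $t\ge t_1-1$,
$$v(t;P,\psi)=\sum_{\alpha\ne0}a_\alpha(P,\psi)e^{-\mu_\alpha(\psi)(t-t_1)},\qquad a_\alpha(P,\psi)=h_\alpha(\psi)e^{-\mu_\alpha(\psi)t_1}\int\xi(\theta;\psi)^\alpha dP, \tag{2.2}$$
and $\sum_\alpha|a_\alpha(P,\psi)|e^{|\mu_\alpha(\psi)|}\le C$. By compactness and Cauchy's existence theorem, the functions $v(\cdot;P,\psi)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,T+t_1]$.

The remaining assumptions are as follows. When $\psi$ is known, (A4) and (A6) are not needed.

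**(A4)** The derivative of $\psi\mapsto\lambda(\psi)$ at $\psi_0$ is injective.

**(A5)** For some $K$, $|h_\alpha|\ge\exp(-K|\alpha|^s)$ for all $\alpha\ne0$.

**(A6)** The means $m_i(P,\psi)=\int\xi_i(\theta;\psi)\,dP$ are all nonzero at $(P_0,\psi_0)$.

Assumption (A5) fails if $g$ and $H$ are both linear, and then the data depend only on the mean of $P$. Almost any nonlinearity restores it.

**Proposition 2.2.** *Let $A$ be stable and satisfy (A3), and let $H$ be linear with $(A,H)$ observable. Fix $d\ge2$. For Lebesgue almost every polynomial map $g_1$ with terms of degrees $2,\dots,d$, the system $g(y)=Ay+g_1(y)$ satisfies (A5).*

*Proof.* By observability we may fix linear eigencoordinates in which $H=\sum_i\xi_i$, and take them as the linear part of $\xi$. The recursion for the Taylor coefficients of $\Phi$ shows that $h_\alpha$ is a polynomial of degree at most $|\alpha|$ in the coefficients of $g_1$.

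For $g_1(y)=(HAy)y$, the map $y=x/(1-Hx)$ carries solutions of $\dot x=Ax$ to solutions of $\dot y=g(y)$. For this system, therefore, $h_\alpha=|\alpha|!/\alpha!\ge1$.

By the multivariate Remez inequality [5], the part of a ball on which a real polynomial of degree at most $l$ is smaller in modulus than $\delta$ times its maximum modulus has relative volume at most $C\delta^{1/l}$. Apply this to $\operatorname{Re}h_\alpha$ on any ball of coefficients containing our example. The set where $|h_\alpha|<e^{-|\alpha|^2}$ has relative volume at most $Ce^{-|\alpha|}$, which is summable. Each $h_\alpha$ is also nonzero almost everywhere, and the result follows. □

## 3 Some Auxiliary Results

Assume (A2) and (A3). The exponents lie in the closed sector $\Sigma=\{|\arg z|\le\phi\}$, which is a half-line if $p=0$. The function
$$G(z)=\max\{0,\operatorname{Re}(-z)^\kappa\}$$
vanishes on $\Sigma$ and is positive and harmonic elsewhere. It satisfies
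$$G(z)\le C|z|^{\kappa-1}\operatorname{dist}(z,\Sigma)\le C\operatorname{dist}(z,\Sigma)^\kappa. \tag{3.1}$$
A set is *$\delta$-dense* in an interval if it meets every subinterval of length $\delta$.

**Lemma 3.1.** *(i) For $\alpha\ne\alpha'$ we have $|\mu_\alpha-\mu_{\alpha'}|\ge c|\alpha-\alpha'|^{-s}$.*

*(ii) There is a constant $C_1$ with the following property, where $\Sigma_k=\Sigma+C_1k$. Let $\epsilon>0$, let $k$ be large, and let $z_0\in\Sigma_k$. Then the exponents include a set $z_1+X+iY$ with $|z_1-z_0|\le C$, where $X$ and $Y$ are respectively $\delta_x$-dense and $\delta_y$-dense in $[-2k,2k]$, and*
$$\delta_x=k^{1-s+p+\epsilon},\qquad \delta_y=k^{1-p+\epsilon}.$$
*If $p=0$, then $z_1$ is real and $Y=\{0\}$.*

*Proof.* The real and imaginary parts of $\mu_\alpha-\mu_{\alpha'}$ are integer combinations of the entries of the two vectors in (A3). At least one combination is nontrivial. This proves (i).

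For (ii) we use the transference theorem [7, Ch. V, Thm. VI]. Suppose a real linear form in $l-1$ variables stays at distance at least $\delta$ from $\mathbb Z$ at nonzero integer points of size less than $R$. Then its values at integer points of size at most $(1+\omega)R$ come within $(1+\omega)\delta$ of every number modulo one, where $\omega=R^{1-l}/\delta$.

It follows that for a Diophantine $a\in\mathbb R^l$, the set $\{2j\cdot a:|j|\le Ck\}$ is $k^{1-l+\epsilon}$-dense in $[-2k,2k]$. For $l=1$ this is immediate. Let $X$ and $Y$ be these sets for the two vectors in (A3). Every point of $X+iY$ equals $j\cdot\lambda$ for some $j\in\mathbb Z^s$ with $|j|\le C'k$.

The $\lambda_i$ generate the cone $\Sigma$, and $\sum\lambda_i>0$. So for large $C_1$ we can write $z_0=x\cdot\lambda$ with all $x_i\ge C'k+2$. Rounding $x$ to an integer vector gives $z_1$. □

**Lemma 3.2.** *Let $0<\epsilon<1$, let $k$ be large, and let $z_0\in\Sigma_k$. Suppose $F$ is holomorphic on $|z-z_0|\le k$, that $|F|\le\exp(k^{s-\epsilon})$ there, and that $|F|\le1$ at the exponents in this disc. Then $|F(z_0)|\le e^2$.*

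*Proof.* Apply Lemma 3.1(ii) with $\epsilon/4$, and consider the horizontal lines through $z_1+iY$. We first show that $|F|\le e$ at every point of these lines within $k/4$ of $z_0$.

Use such a point as the origin of coordinates $z=x+iy$. Let $\varpi(y)$ be the piecewise linear interpolant of $y^2$ at the ordinates of the lines. If $p=0$, put $\varpi(y)=k|y|$ instead. Define
$$\varphi(z)=\omega\big(x^2-y^2+2\varpi(y)\big),\qquad \omega=4k^{s-2-\epsilon}.$$
On $|z|\le3k/4$, this function is harmonic off the lines, $\varphi(0)=0$, and $\varphi\ge\omega|z|^2$. Moreover $\varphi-\omega|z|^2$ has Lipschitz constant at most $2\omega\delta_y$.

Thus $\log|F|-\varphi\le0$ for $k/2\le|z|\le3k/4$. If its maximum $M$ on $|z|\le3k/4$ is positive, the maximum principle shows that it is attained at a point $z_*$ of one of the lines, with $|z_*|<k/2$. Since $\delta_x\le\delta_y$ and $\omega\delta_x\delta_y\to0$,
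$$\varphi(z)=\varphi(z_*)+2\omega\operatorname{Re}\big(\overline{z_*}(z-z_*)\big)+o(1),\qquad |z-z_*|\le10\delta_x.$$
The function $F(z)e^{-2\omega\overline{z_*}(z-z_*)}/F(z_*)$ is therefore bounded by $2$ on this small disc, and equals $1$ at its center. By Schwarz's lemma it has modulus at least $7/10$ at an exponent $\mu$ within $\delta_x$ of $z_*$. Hence
$$0\ge\log|F(\mu)|-\varphi(\mu)\ge M-1,$$
which proves the claim.

If $p=0$, then $z_0$ lies on the line and we are done. Otherwise $z_0$ lies midway along a rectangle of length $k/4$ and height at most $\delta_y\le k^{1/4}$, whose long sides lie on the lines. The short sides have harmonic measure at most $Ce^{-ck^{3/4}}$ at $z_0$. The two-constants theorem finishes the proof. □

For a signed measure $f$ on $[0,T]$, write $\hat f(z)=\int e^{-tz}df(t)$.

**Proposition 3.3.** *Fix $\tau\ge1$ and a small $\epsilon>0$. Let $N$ be large and $N^{\beta+\epsilon}\le k\le N$. Suppose that $\|f\|\le e^N$ and that $F(z)=e^{-\tau z}\hat f(z)$ has modulus at most $1$ at every exponent. Then*
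$$\log|F(z)|\le3+CN^{1-\kappa}G(z-C_1k)\qquad\text{whenever }\operatorname{dist}(z,\Sigma)\le N.$$

*Proof.* Put $M=\max\{0,\sup_{\Sigma_k}\log|F|\}$, and note that $|F|\le1$ for $\operatorname{Re}z\ge N$. Consider the circle $|z-C_1k|=C_2N$, with $C_2$ large. At its points with $\operatorname{Re}z<N$ we have $G(z-C_1k)\ge cN^\kappa$ and $\log|F|\le CN$. The maximum principle in the disc minus $\Sigma_k$ gives the asserted bound with $M$ in place of $3$. Points outside the disc and within $N$ of $\Sigma$ have real part at least $N$, so the bound holds there too.

Suppose $M\ge3$, and let it be attained at $z_0\in\Sigma_k$. By (3.1) and the identity $1-\kappa=\beta(s-\kappa)$, on $|z-z_0|\le k$ we have
$$\log|F|\le M+CN^{1-\kappa}k^\kappa\le M+Ck^{s-\epsilon}.$$
Lemma 3.2, applied with $\epsilon/2$ to $e^{3-M}F$, now gives $e^3\le e^2$. Hence $M<3$. □

For a disc $\Delta$, let $a\Delta$ be the concentric disc with $a$ times its radius.

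**Lemma 3.4.** *Let $\Delta$ have radius at most $N^2$, let $U\ge1$, and let $F$ be holomorphic with $|F|\le e^U$ on $10\Delta$.*

*(i) On $\Delta$, the function $F$ is within $e^{-U}$ of a member of a fixed set of at most $\exp(CU^2)$ polynomials.*

*(ii) If $|F|\ge e^{-U}$ somewhere in $\Delta$, then $|F|\ge e^{-CU\log N}$ at all but $CU$ points of any $N^{-s-1}$-separated subset of $2\Delta$.*

*Proof.* For (i), rescale $\Delta$ to the unit disc, truncate the Taylor series at degree $CU$, and round the coefficients.

For (ii), Jensen's formula gives at most $CU$ zeros in $5\Delta$. Divide $F$ by their Blaschke product for that disc. By Harnack's inequality the quotient has modulus at least $e^{-CU}$ on $2\Delta$. Discard the points at distance less than $N^{-s-1}/2$ from a zero, at most one for each zero. At the remaining points each Blaschke factor has modulus at least $N^{-C}$. □

Let $B=\{\xi\in\mathbb X:|\xi_i|\le1\text{ for all }i\}$. This is a product of intervals and discs. We denote the supremum norm on it by $\|\cdot\|_B$.

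**Lemma 3.5.** *Let $\Pi=\sum\Pi_\alpha\xi^\alpha$ have degree $O(N)$. Suppose each coordinate $\alpha_i$ takes at most $u$ values on the set $\{\Pi_\alpha\ne0\}$. Then $|\Pi_\alpha|\le N^{3su}\|\Pi\|_B$ for large $N$.*

*Proof.* By Markov's inequality on $B$, each operator $\xi_i\partial_{\xi_i}-j$ with $j=O(N)$ has norm at most $N^3$ on polynomials of this degree. Apply these operators for all $i$ and all occurring values $j\ne\alpha_i$. The result is a nonzero integer multiple of $\Pi_\alpha\xi^\alpha$, and $\|\xi^\alpha\|_B=1$. □

**Lemma 3.6.** *Let $Q,Q'$ be probability measures on a fixed compact subset of $\mathbb X$. If $|\int\xi^\alpha d(Q-Q')|\le e^{-cl^2}$ for $|\alpha|\le l$, and $l$ is large, then $\rho(Q,Q')\le C(\log l)/l$.*

*Proof.* Use real linear coordinates $x$ in which the supports lie in $|x|\le1/4$. Put $j=\lfloor l/4\rfloor$ and $\epsilon=(s+1)(\log j)/j$. Let $\Pi$ be the multiple of $\mathcal T_j(1+\epsilon^2-|x|^2)^2$ that has integral one over $|x|\le\epsilon$, where $\mathcal T_j$ is the Chebyshev polynomial.

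Before normalization, this function is at least $e^{2j\epsilon}/4$ on $|x|\le\epsilon/2$ and at most $1$ on $\epsilon\le|x|\le1$. Hence $0\le\Pi\le\epsilon$ on the latter set.

For a closed set $A\subset\{|x|\le1/4\}$, the polynomial $\Pi*1_{A^\epsilon}$ has degree at most $l$, and the moduli of its coefficients sum to at most $C^l$. On $|x|\le1/4$ it lies between $1_A$ and $1_{A^{2\epsilon}}+C\epsilon$. Therefore $Q(A)\le Q'(A^{2\epsilon})+C\epsilon+C^le^{-cl^2}$. □

## 4 Identifiability and Convergence of the Estimator

### 4.1 Identifiability and Stability

Let $w=v(\cdot;P,\psi)-v(\cdot;P',\psi')$ and suppose $\|w\|\le e^{-N}$. By (2.2),
$$w(t)=\sum_{\mu\in\Lambda}a_\mu e^{-\mu(t-t_1)}$$
near $t_1$, where $\Lambda$ lists both families of exponents, with repetitions. At most $Cx^s$ of them have modulus at most $x$. In the next lemma, $\Sigma$, $\kappa$ and $\beta$ refer to whichever of $\psi,\psi'$ has the larger angle.

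**Lemma 4.1.** *There are $\eta,C>0$ such that every sufficiently large $K_1$ admits $c_0>0$ with the following property. Fix $0<c_1\le c_0$, let $N$ be large, and put $b=c_1N^\beta$. If $\Lambda_0\subset\Lambda$ has diameter $\delta\le1$ and contains $\mu_*$ with $|\mu_*|\le\eta b$, then*
$$\Big|\sum_{\mu\in\Lambda_0}a_\mu\Big|\prod_{\mu\in\Lambda\setminus\Lambda_0,\ |\mu|\le b}\frac{|\mu-\mu_*|}{b}\le e^{-K_1b^s}+\delta e^{CK_1b^s}. \tag{4.1}$$

*Proof.* The two-constants theorem gives $|w|\le Ce^{-c_2N}$ on a fixed disc $|t-t_1|\le r\le1$. Suppose $q$ is entire and $|q(z)|\le Ae^{r|z|/(2e)}$. Its Taylor coefficients satisfy $|q_j|\le A(r/2)^j/j!$, so Cauchy's estimates yield
$$\Big|\sum_\mu a_\mu q(\mu)\Big|=\Big|\sum_j(-1)^jq_jw^{(j)}(t_1)\Big|\le CAe^{-c_2N}. \tag{4.2}$$

The Mittag-Leffler function $E_{1/\kappa}(z)=\sum_j z^j/\Gamma(1+j/\kappa)$ satisfies $|E_{1/\kappa}(-z)|\le Ce^{G(z)}$. For $1/2<\kappa<1$ this follows from [16, Thms. 1.5 and 1.6], and the contour integrals used there give a constant locally uniform in $\kappa$. For a real spectrum, $\kappa=1/2$ throughout $\Psi$ and $E_2(-z)=\cos\sqrt z$. Consequently the entire function
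$$Z(z)=\Gamma(1+1/\kappa)\,\frac{1-E_{1/\kappa}(-z)}{z}$$
satisfies $Z(0)=1$, $|Z(z)|\le e^{C|z|^\kappa}$ everywhere, and $|Z(z)|\le C_0/|z|$ on $\Sigma$.

Put $L=\lceil K_1b^s\rceil$. For large $K_1$ this exceeds the number of $\mu\in\Lambda$ with $|\mu|\le b$. Take
$$q(z)=Z(16C_0z/b)^L\prod_{\mu\in\Lambda\setminus\Lambda_0,\ |\mu|\le b}\frac{z-\mu}{b}.$$
Then $|q|\le8^{-L}$ on $\Sigma\cap\{|z|>b\}$, and $|q|\le e^{CL}$ on $|z|\le b$. If $\eta$ is small, the first factor has modulus at least $2^{-L}$ at $\mu_*$.

By Young's inequality, with constants depending on $K_1$,
$$\log|q(z)|\le C'b^s+C'b^{s-\kappa}|z|^\kappa\le C''b^{1/\beta}+\frac{r|z|}{2e}.$$
For small $c_0$ we may therefore use $A=e^{c_2N/2}$ in (4.2). Replacing $q(\mu)$ by $q(\mu_*)$ on $\Lambda_0$ costs at most $\delta e^{CL}$. So the left side of (4.1) is at most
$$2^L\big(Ce^{-c_2N/2}+C8^{-L}+\delta e^{CL}\big).$$
Since $L=o(N)$, the lemma follows. □

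**Theorem 4.2.** *Assume (A2)–(A5) and fix $m_0>0$. For large $N$, suppose that*
$$\|v(\cdot;P,\psi)-v(\cdot;P',\psi')\|\le e^{-N},\qquad \min_i|m_i(P,\psi)|\ge m_0.$$

*(a) Then $|\psi-\psi'|\le\exp(-cN^{s\beta(\psi)})$.*

*(b) If $\psi=\psi_0$, then also $\rho(P,P')\le CN^{-\beta}\log N$.*

*If $\psi=\psi'=\psi_0$, conclusion (b) needs neither (A4) nor the condition on the means.*

*Proof.* (a) In Lemma 4.1, let $\Lambda_0$ be the single entry $\mu_*=\lambda_i(\psi)$ of the first family. Its amplitude is bounded away from zero. The entry $\lambda_i(\psi')$ contributes the factor $|\lambda_i(\psi)-\lambda_i(\psi')|/b$.

Since $\Psi$ is small and $\psi_0$ is nonresonant, all other entries satisfy $|\mu-\mu_*|\ge c|\mu|$. Their product is at least $e^{-Cb^s}$, because
$$\sum_{|\mu|\le b}\log\frac b{|\mu|}\le C\int_0^bx^{s-1}dx.$$
With $K_1$ large, (4.1) gives $|\lambda_i(\psi)-\lambda_i(\psi')|\le e^{-b^s}$ for each $i$. By (A4),
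$$|\psi-\psi'|\le\exp(-cN^{s\beta'}),\qquad \beta'=\min\{\beta(\psi),\beta(\psi')\}.$$
The function $\beta(\cdot)$ is Lipschitz, so this bound implies $N^{\beta'}\ge N^{\beta(\psi)}/2$. This proves (a).

(b) Take $\mu_*=\mu_\alpha$ with $|\mu_\alpha|\le\eta b$, and $\Lambda_0=\{\mu_\alpha,\mu_\alpha(\psi')\}$. By (a) and Lemma 3.1(i), all other entries of modulus at most $b$ are at distance at least $cb^{-s}$ from $\mu_*$. At most $C(1+x)b^{s-1}$ of them lie within distance $x$ of $\mu_*$, as one sees by fixing all but one coordinate of the multi-index. The product in (4.1) is therefore at least
$$\exp\Big(-C\int_{cb^{-s}}^b(1+x)b^{s-1}\frac{dx}x\Big)\ge e^{-Cb^s}.$$

Also $|a_\alpha(P',\psi')-a_\alpha(P',\psi_0)|\le C^{|\alpha|}|\psi'-\psi_0|$. Choose first $K_1$ large, and then $c_1$ so small that, by (a), this error and the last term of (4.1) are at most $e^{-K_1b^s}$. Dividing by $h_\alpha e^{-\mu_\alpha t_1}$ and using (A5), we obtain
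$$\Big|\int\xi^\alpha d(P-P')\Big|\le e^{-b^s},\qquad |\alpha|\le cb.$$
Lemma 3.6 and the bi-Lipschitz property of $\xi$ give (b). If $\psi=\psi'=\psi_0$, this argument does not use (a). □

Letting $N\to\infty$ shows that $(P_0,\psi_0)$ is identifiable. For these models this verifies the uniqueness hypothesis made in [3].

### 4.2 Rates of Convergence

**Theorem 4.3.** *Under (A1)–(A6), for all large $n$,*
$$\mathbb E\,\rho(P_n,P_0)\le C\frac{\log\log n}{(\log n)^\beta},\qquad \mathbb E|\psi_n-\psi_0|\le\exp\{-c(\log n)^{s\beta}\}.$$
*If $\psi$ is known, the first bound holds uniformly over $P_0\in\mathcal P(\Theta)$, without (A4) or (A6). The second bound, with $\beta(\psi)$, holds uniformly over true values $(P,\psi)$ with $\min_i|m_i(P,\psi)|\ge m_0>0$.*

*Proof.* Let $w$ be the fitted mean minus the true mean. It is bounded and Lipschitz, with fixed constants. The minimizing property and summation by parts give
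$$\frac1n\sum_jw(t_j)^2\le\frac2n\sum_j\mathcal E_jw(t_j)\le\frac Cn\max_{l\le n}\Big|\sum_{j\le l}\mathcal E_j\Big|.$$
By Kolmogorov's inequality the right side is at most $Cn^{-1/4}$, except on an event of probability at most $\sigma^2n^{-1/2}$. The Lipschitz bound then gives
$$\|w\|\le Cn^{-1/12}. \tag{4.3}$$
Apply Theorem 4.2 with $N=(\log n)/13$. The exceptional event is negligible, since both losses are bounded and $s\beta<1$. □

## 5 Optimality of the Rates

We now fix any family $g$ satisfying (A2) and (A3), and let the observation function vary. Rescale the coordinates $\xi_i$ so that, for $\psi$ near $\psi_0$, the map $\Phi_\psi$ is holomorphic and injective on the polydisc of radius $2$.

**(A7)** The set $\Theta$ contains $0$ in its interior and lies in the image under $\Phi$ of the open unit polydisc. The observation function is
$$H(y)=\sum_{\alpha\ne0}h_\alpha\,\xi(y;\psi_0)^\alpha,\qquad |h_\alpha|\le1,\qquad h_{\bar\alpha}=\overline{h_\alpha}.$$

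*Almost every $H$* refers to the product measure under which the coefficients, one for each pair $\{\alpha,\bar\alpha\}$, are independent and uniform. They are uniform on $[-1,1]$ if $\alpha=\bar\alpha$, and on the unit disc otherwise. By the Borel–Cantelli lemma, almost every $H$ satisfies
$$|h_\alpha|\ge c|\alpha|^{-s-1}\qquad(\alpha\ne0), \tag{5.1}$$
and hence (A5).

### 5.1 Linear Functionals of the Data

For a signed measure $f$ on $[0,T]$, define
$$\Gamma_f(\xi)=\int h(e^{-\lambda t}\xi)\,df(t)=\sum_{\alpha\ne0}h_\alpha\hat f(\mu_\alpha)\xi^\alpha,\qquad M_\tau(f)=\sup_{\alpha\ne0}|e^{-\tau\mu_\alpha}\hat f(\mu_\alpha)|,$$
where $e^{-\lambda t}$ acts coordinatewise. Put $B_\tau=e^{-\lambda\tau}B$ and
$$\mathcal F_N(\tau)=\{f:\ \|f\|\le e^N,\ |\Gamma_f|\le1\text{ on }B_\tau\}.$$
From now on $N$ and $\tau\ge1$ are integers.

Initial states are real, so duality will bound $\Gamma_f$ only on the real set $B_\tau$. A polynomial of degree $N$ that is bounded there can have coefficients as large as $e^{cN}$. The next proposition, which is the main step, rules this out for the functions $\Gamma_f$.

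**Proposition 5.1.** *Fix $\tau$, $d\in[\beta,1]$ and a small $\epsilon>0$. Put $d'=(1+d)/(2s)$ if $p=0$, and $d'=\beta$ if $p\ge1$. For almost every $H$, all large $N$, and all $f\in\mathcal F_N(\tau)$,*
$$M_{\tau-1}(f)\le\exp(N^d)\quad\Longrightarrow\quad M_\tau(f)\le\exp(N^{d'+\epsilon}).$$

*Proof.* Note that $\beta\le d'\le1/2$. Set
$$u=N^{d'+\epsilon/2},\qquad u_j=u(\log N)^{2j}.$$
Only boundedly many $j$ will be used. Suppose that (5.1) holds and that $f$ violates the implication. Put
$$M=M_\tau(f),\qquad F(z)=e^{-\tau z}\hat f(z)/M,\qquad x_\alpha=F(\mu_\alpha).$$
Then $\max|x_\alpha|=1$, attained at some $\alpha^*$, and Proposition 3.3 applies to $F$ with $k=u$.

We have $|x_\alpha|\le M^{-1}\exp(N^d-\operatorname{Re}\mu_\alpha)$. So for a suitable $D=CN^d$, $\sum_{|\alpha|>D}|x_\alpha|\le1/M$. In particular, every index with $|x_\alpha|\ge e^{-u_j}$ has $|\alpha|\le D$.

If $p=0$, let $I=\{\alpha:0<|\alpha|\le D\}$. If $p\ge1$, put $\nu=\alpha_1^*-\alpha_2^*$, and require in addition that $|\alpha_1-\alpha_2-\nu|\le u$ for $\alpha\in I$. Averaging over rotations of the disc $\{\xi_2=\overline{\xi_1}\}$ shows that projection onto one value of $\alpha_1-\alpha_2$ does not increase $\|\cdot\|_B$. In both cases, therefore,
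$$\Big\|\sum_{\alpha\in I}h_\alpha x_\alpha\xi^\alpha\Big\|_B\le\frac{6u}M. \tag{5.2}$$
Call $\alpha\in I$ *deep* if $\mu_\alpha\in\Sigma_{2u}$, and *shallow* otherwise.

*Step 1: Windows.* We show that each coordinate takes at most $Cu$ values on the shallow indices. We also cover the deep exponents by at most $N^2$ discs $\Delta$, called windows, with $|F|\le e^u$ on $10\Delta$. The windows depend on $f$ only through $\nu$.

Suppose $p=0$. Shallow indices have $|\alpha|\le Cu$. Cover $[2C_1u,CD]$ by consecutive intervals, the one starting at $x$ having half-length $cu\sqrt{x/N}$. The windows are the discs with these diameters. For small $c$, the bound on $10\Delta$ follows from Proposition 3.3 and (3.1). By Lemma 3.1(ii) with $k=x/C_1$, the number of exponents in the window at $x$ is at least
$$c\,u\,x^{s-1/2}N^{-1/2-\epsilon/8}\ge uN^{\epsilon/2}. \tag{5.3}$$
The last inequality uses $x\ge cu$ and $\beta(s-\tfrac12)=\tfrac12$.

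Suppose $p\ge1$, and put
$$\zeta_\alpha=\min(\alpha_1,\alpha_2)(\lambda_1+\lambda_2)+\sum_{i\ge3}\alpha_i\lambda_i.$$
By (A3), these points lie in a sector strictly narrower than $\Sigma$. Hence $\mu_\alpha\in\Sigma+c|\zeta_\alpha|$. A shallow index thus has $|\zeta_\alpha|\le Cu$. Together with $|\alpha_1-\alpha_2-\nu|\le u$, this confines each coordinate to $Cu$ values.

Let $z_\nu=\nu^+\lambda_1+\nu^-\lambda_2$, so that $|\mu_\alpha-z_\nu|\le|\zeta_\alpha|+Cu$ on $I$. A deep exponent is then at distance at least $c(u+|\mu_\alpha-z_\nu|)$ from the complement of $\Sigma_u$, and $|F|\le e^3$ on $\Sigma_u$. Boundedly many windows suffice for each dyadic annulus about $z_\nu$. We obtain $O(\log N)$ windows, each of radius at least $cu$.

*Step 2: Choice of a level.* Call a window *$j$-active* if it contains a deep exponent with $|x_\alpha|\ge e^{-u_j}$. Let $W_j$ be the number of such windows.

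If $W_1=0$, then $\alpha^*$ is shallow, and the shallow part of (5.2) has norm at most $N^{s+1}e^{-u_1}$. Lemma 3.5 then gives $|h_{\alpha^*}|\le N^{Cu}e^{-u_1}$, contradicting (5.1). Thus $1\le W_1\le W_2\le\dots\le N^2$. It follows that some $j\le1+16/\epsilon$ satisfies
$$W_{j+2}\le N^{\epsilon/4}W,\qquad W:=W_j. \tag{5.4}$$

*Step 3: Many large coefficients in one cube.* We claim that there is a set $S$ of deep indices, contained in a cube of side $u$, such that
$$|S|\ge WuN^{\epsilon/2},\qquad |x_\alpha|\ge2e^{-u_{j+1}}\quad(\alpha\in S). \tag{5.5}$$
By Lemmas 3.1(i) and 3.4(ii), the second inequality holds at all but $Cu_j$ of the exponents in $2\Delta$, for each $j$-active window $\Delta$.

If $p=0$, some dyadic range $x\in[R,2R]$, with $cu\le R\le CN^d$, contains at least $cW/\log N$ of these windows. Their indices lie in a union of $C(R/u)^s$ cubes of side $u$. By (5.3), one cube contains at least
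$$\frac{cWu}{\log N}\,\frac{u^s}{\sqrt{NR}}\,N^{-\epsilon/8}\ge WuN^{\epsilon/2}$$
suitable indices. Here we used $u^s=N^{(1+d)/2+s\epsilon/2}$ and $s\ge2$.

If $p\ge1$, take a deep $\alpha$ whose exponent lies in a $j$-active window $\Delta$. Consider $\alpha+\gamma$ for integer vectors $\gamma\in[0,cu]^s$, with $c$ small. Their exponents lie in $2\Delta\cap\Sigma_{2u}$, and at least half of them satisfy the restriction on $\alpha_1-\alpha_2$. This gives at least $c'u^s-Cu_j$ suitable indices. That is enough, since $s\ge2$ and $W\le C\log N$.

*Step 4: A union bound.* On each $(j+2)$-active window, replace $F$ by a polynomial from Lemma 3.4(i), with $U=u_{j+2}$. For deep $\alpha$, let $\tilde x_\alpha$ be the value at $\mu_\alpha$ of the polynomial belonging to the first such window that contains $\mu_\alpha$. If there is no such window, let $\tilde x_\alpha=0$. Then $|x_\alpha-\tilde x_\alpha|\le e^{-u_{j+2}}$.

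For given $\nu$, $j$ and $W$, (5.4) shows that $\tilde x$ belongs to a deterministic family of at most
$$\exp\big(CWN^{\epsilon/4}u_{j+2}^2\big) \tag{5.6}$$
arrays. Moreover $|\tilde x_\alpha|\ge e^{-u_{j+1}}$ on $S$. By (5.2), some polynomial $\Pi$ supported on the shallow indices satisfies
$$\Big\|\Pi+\sum_{\alpha\text{ deep}}h_\alpha\tilde x_\alpha\xi^\alpha\Big\|_B\le N^{s+1}e^{-u_{j+2}}. \tag{5.7}$$

Now fix an array in this family that admits such a set $S$, and fix one such $S$. Condition on the coefficients $h_\alpha$ with $\alpha\notin S\cup\bar S$. Suppose two completions $h,h'$ both satisfy (5.7), possibly with different $\Pi$. The difference of the two polynomials in (5.7) is supported on $S$, $\bar S$ and the shallow indices. Lemma 3.5 gives
$$|h_\alpha-h'_\alpha|\le N^{Cu}e^{u_{j+1}-u_{j+2}}\le e^{-u_{j+2}/2}\qquad(\alpha\in S).$$
At least $|S|/2$ of these coefficients are independent. Hence (5.7) has probability at most $\exp(-WuN^{\epsilon/2}u_{j+2}/4)$.

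Multiply by (5.6) and sum over $\nu$, $j$ and $W$. Since $u_{j+2}/u$ is a bounded power of $\log N$, the total is at most $N^4e^{-u}$ for large $N$. This is summable in $N$, and the Borel–Cantelli lemma completes the proof. □

**Corollary 5.2.** *For almost every $H$, every $\tau$ and every $\epsilon>0$, there is $\tau'\ge\tau$ such that, for all large $N$ and all $f\in\mathcal F_N(\tau)$,*
$$M_\tau(f)\le\exp(N^{s\beta}),\qquad M_{\tau'}(f)\le\exp(N^{\beta+\epsilon}).$$

*Proof.* We always have $M_{\tau-1}(f)\le e^N$. With $d=1$, the number $d'$ is $1/s$ if $p=0$ and $\beta$ otherwise. In each case it is smaller than $s\beta$. This gives the first bound, and also the second if $p\ge1$.

If $p=0$, apply the proposition repeatedly, using $\mathcal F_N(\tau)\subset\mathcal F_N(\tau+1)$. The map $d\mapsto(1+d)/(2s)$ is a contraction with fixed point $\beta$, so finitely many applications suffice. Only countably many null sets are involved. □

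### 5.2 Lower Bounds

Fix $\tau$ so large that $\Phi(B_\tau)$ lies in the interior of $\Theta$. Let $Q_0$ be a probability measure on $B_\tau$ that dominates a positive multiple of Lebesgue measure on $B_\tau$. For a signed measure $Q$ on $B_\tau$, put
$$\mathcal KQ(t)=\int h(e^{-\lambda t}\xi)\,dQ(\xi).$$
If $Q$ is a probability measure, then $\mathcal KQ=v(\cdot;\Phi_*Q,\psi_0)$.

**Lemma 5.3.** *Let $N$ be large and $0<\delta\le1$, and put $\delta'=N^{2s+1}\delta$. Suppose $w\in C[0,T]$ satisfies $|\int w\,df|\le\delta$ for all $f\in\mathcal F_N(\tau)$. Then there is a probability measure $Q_1$ on $B_\tau$ with*
$$\|w-\delta'\mathcal K(Q_1-Q_0)\|\le e^{-N}.$$

*Proof.* The functions $\delta'\mathcal K(Q_1-Q_0)$ form a compact convex set. If the conclusion fails, the Hahn–Banach theorem gives $f$ with $\|f\|=e^N$ and
$$\int w\,df>1+\delta'\Big(\max_{B_\tau}\Gamma_f-\int\Gamma_f\,dQ_0\Big). \tag{5.8}$$
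Let $\gamma=\max_{B_\tau}|\Gamma_f|$. The left side is at most $\delta\max(1,\gamma)$, so $\gamma>1$.

Since $\Gamma_f(0)=0$, the oscillation of $\Gamma_f$ on $B_\tau$ is at least $\gamma$. On $B_\tau$, the function $\Gamma_f$ is within $e^{-N}$ of a polynomial of degree $CN$. By Markov's inequality, $\Gamma_f\le\max\Gamma_f-\gamma/2$ on the part of $B_\tau$ within $cN^{-2}$ of a minimum point. That part has $Q_0$-measure at least $cN^{-2s}$. Thus (5.8) gives $\delta\gamma>cN\delta\gamma$, which is false for large $N$. □

**Theorem 5.4.** *Assume (A2), (A3) and (A7). For almost every $H$ and every small $\epsilon>0$, the following statements hold.*

*(a) Let $P_0\in\mathcal P(\Theta)$ and $0<\eta<1$. For all large $N$ there are $P,P'$ within Prohorov distance $\eta$ of $P_0$ such that*
$$\|v(\cdot;P,\psi_0)-v(\cdot;P',\psi_0)\|\le e^{-N},\qquad \rho(P,P')\ge N^{-\beta-\epsilon}.$$

*(b) Let $\Psi$ be a ball and let $P_0=\Phi_*Q_0$, with $Q_0$ as above. For a unit vector $\mathbf e$, put $\psi'=\psi_0+\exp(-N^{s\beta+\epsilon})\mathbf e$. There are $P,P'$, both tending to $P_0$ as $N\to\infty$, such that for all large $N$*
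$$\|v(\cdot;P,\psi_0)-v(\cdot;P',\psi')\|\le e^{-N}.$$

*Proof.* (a) Take $\tau'$ from Corollary 5.2, with $\epsilon/2$ in place of $\epsilon$. Fix a nonzero $\zeta\in B_{\tau'+1}$, and let $l=\lceil CN^{\beta+\epsilon/2}\rceil$. The signed measure with masses $2^{1-l}(-1)^j\binom lj$ at the points $j\zeta/l$, $0\le j\le l$, is a difference $Q_+-Q_-$ of probability measures. Their supports are at distance $|\zeta|/l$ from each other.

This signed measure annihilates all polynomials of degree less than $l$. Hence, for large $C$ and all $f\in\mathcal F_N(\tau)$,
$$\Big|\int\mathcal K(Q_+-Q_-)\,df\Big|\le2M_{\tau'}(f)\sum_{|\alpha|\ge l}e^{-\operatorname{Re}\mu_\alpha}\le\exp(-N^\beta)=:\delta.$$
Take $Q_1$ from Lemma 5.3 and set
$$P=(1-\eta)P_0+\eta\,\Phi_*\frac{Q_++\delta'Q_0}{1+\delta'},\qquad P'=(1-\eta)P_0+\eta\,\Phi_*\frac{Q_-+\delta'Q_1}{1+\delta'}.$$
The two mean outputs differ by at most $e^{-N}$. Apply (2.1) to the distance from $\Phi(\operatorname{supp}Q_+)$, truncated at $1$. This gives $\rho(P,P')\ge c\eta/l-\delta'\ge N^{-\beta-\epsilon}$.

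(b) Put $r_N=|\psi'-\psi_0|$ and $P'=(\Phi_{\psi'})_*Q_0$, and let $w=v(\cdot;P',\psi')-v(\cdot;P_0,\psi_0)$. We have $h(\cdot;\psi')=h\circ\Phi^{-1}\circ\Phi_{\psi'}$, and $\Phi^{-1}\circ\Phi_{\psi'}$ is within $Cr_N$ of the identity on the unit polydisc. The gradient of $h$ is $O(N^{s+1})$ on the polydisc of radius $1-1/(2N)$. Cauchy's estimates at radius $1-1/N$ therefore give
$$|h_\alpha(\psi')-h_\alpha|\le Cr_NN^{s+1}(1-1/N)^{-|\alpha|}. \tag{5.9}$$

Let $f\in\mathcal F_N(\tau)$, and write $q_\alpha=\int\xi^\alpha dQ_0$, so that $|q_\alpha|\le e^{-\tau\operatorname{Re}\mu_\alpha}$. Then
$$\int w\,df=\sum_{\alpha\ne0}q_\alpha\big[h_\alpha(\psi')\hat f(\mu_\alpha(\psi'))-h_\alpha\hat f(\mu_\alpha)\big].$$
Since $|\hat f|\le e^N$ in the right half-plane, the terms with $|\alpha|>CN$ contribute at most $e^{-N}$.

By Corollary 5.2, Proposition 3.3 applies to $\exp(-N^{s\beta})f$ with $k=N^{\beta+\epsilon/2}$. Since $N^{1-\kappa}k^\kappa=N^{s\beta+\kappa\epsilon/2}$, it yields
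$$|e^{-\tau z}\hat f(z)|\le\exp(N^{s\beta+\epsilon/2})\qquad\text{for }\operatorname{dist}(z,\Sigma)\le1.$$
For $|\alpha|\le CN$, the segment from $\mu_\alpha$ to $\mu_\alpha(\psi')$ has length at most $CNr_N$. On this segment, both $q_\alpha\hat f$ and its derivative are at most $C\exp(N^{s\beta+\epsilon/2})$ in modulus. Together with (5.9), this gives
$$\Big|\int w\,df\Big|\le N^Cr_N\exp(N^{s\beta+\epsilon/2})+e^{-N}\le\exp(-N^{s\beta})=:\delta.$$
Take $Q_1$ from Lemma 5.3 and set $P=\Phi_*\big((1-\delta')Q_0+\delta'Q_1\big)$. □

**Corollary 5.5.** *Assume (A1)–(A3) and (A7), with Gaussian errors. For almost every $H$, if $\psi$ is known, then*
$$\inf_{\tilde P}\ \sup_{P\in\mathcal P(\Theta)}\mathbb E\,\rho(\tilde P,P)=(\log n)^{-\beta+o(1)}.$$
*If $\psi$ is unknown, assume also (A4). Let $P_0$ be as in Theorem 5.4(b) and satisfy (A6), and let $\mathcal U$ be a sufficiently small Prohorov neighborhood of $P_0$. Then*
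$$\inf_{\tilde\psi}\ \sup_{P\in\mathcal U,\ |\psi-\psi_0|\le1/\log n}\mathbb E|\tilde\psi-\psi|=\exp\{-(\log n)^{s\beta+o(1)}\}.$$
*The infima are over all estimators, and least squares attains both rates.*

*Proof.* The upper bounds follow from Theorem 4.3. For the lower bounds, take $N=\lceil\log n\rceil$ in Theorem 5.4. For each pair constructed there, the Kullback–Leibler divergence between the two laws of the data is at most $ne^{-2N}/(2\sigma^2)\to0$. By the two-point argument [17, Ch. 2], every estimator errs by at least half the separation, with probability at least $1/2-o(1)$, under one member of the pair. Finally, $\epsilon$ is arbitrary. □

Measures $P_0$ of the required kind exist. For example, let $Q_0$ be the average of the uniform law on $B_\tau$ and a point mass in $B_\tau$ whose coordinates are all nonzero.

## 6 Extensions to Confidence Regions and Approximate Estimators

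Consider the region
$$\mathcal R_n=\{(P,\psi):\ \|v(\cdot;P,\psi)-v(\cdot;P_n,\psi_n)\|\le n^{-1/13}\}.$$
By (4.3), for large $n$ it contains the true value with probability at least $1-\sigma^2n^{-1/2}$, uniformly over $\mathcal P(\Theta)\times\Psi$. On that event, under the assumptions of Theorem 4.3, Theorem 4.2 bounds its diameters in $P$ and in $\psi$ by the same two rates.

In the setting of Corollary 5.5 these diameters have optimal exponents. Any region with uniform coverage $1-a>1/2$ contains both members of a pair from Theorem 5.4 with probability at least $1-2a-o(1)$. In particular, intervals for $\psi$ of length $O(n^{-1/2})$ cannot be uniformly valid there.

Theorem 4.2 is deterministic, so any procedure that fits the mean to accuracy $n^{-c}$ with probability tending to one has the same rates in probability. For example, restrict $P$ in (1.3) to a grid of mesh $n^{-c}$, and solve (1.1) with uniform error $n^{-c}$. This adds only $O_{\mathbb P}(n^{-c})$ to the first inequality in the proof of Theorem 4.3.

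## 7 Concluding Remarks

For the relaxing systems considered here, a generic nonlinearity allows one population mean to determine a multivariate law. The number of modes and the angle of the spectrum fix the exponent of the attainable accuracy. The nonlinearity also creates the many exponents that mask the relaxation rates. For almost every observation function in Section 5, this removes every uniform polynomial rate for the shared parameter.

Some questions remain open. The upper bounds cover almost every quadratic system, but the lower bounds concern almost every observation function, and we have not proved them for a prescribed polynomial model. The $o(1)$ terms in the exponents are not determined. Finally, if the relaxation rates themselves vary between individuals, the exponents in (2.2) fill a continuum, and our identifiability argument does not apply.
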